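\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Conditional Error Bounds for Lyapunov Functions
Built from Approximate Koopman Eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, in corrected form, of the main theorem of Giesl,
Hafstein, Hamzi, Lee, Owhadi, Santin and Vaidya on Lyapunov functions built
from kernel approximations of Koopman eigenfunctions. As in their argument, we
assume Sobolev regularity, a cone condition, a small fill distance, and a
stability bound for the collocation error in terms of the $L_q$ norm of its
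residual. The proof consists of one absorption argument and two matrix
identities, and it imports only textbook facts about Sobolev spaces. It gives
the stated uniform rate for the Lyapunov function and the same rate in $L_q$
for its orbital derivative, hence both stated bounds when $q=\infty$. For
every finite $q$, an example shows that the stated uniform rate for the orbital
derivative is false under these assumptions.
\end{abstract}

\section{Introduction}

A Lyapunov function proves the stability of an equilibrium without any need to
integrate the system, but one is rarely available in closed form. Kernel
collocation is an established way to compute such functions, with errors
controlled by the fill distance of the collocation points~\cite{GW}.

The Koopman operator offers a second route, since its principal eigenfunctions
can be combined into a Lyapunov function~\cite{MM}. Lee et al.~\cite{Lee}
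approximate these eigenfunctions by kernel collocation. Giesl et
al.~\cite{Source} insert the approximations into a quadratic form, and their
main result, \cite[Theorem~4]{Source}, compares the computed function $V^*$
with the exact Lyapunov function $V$, assuming a stability bound from $L_q$ to
$L_\infty$. Bierwart and Mauroy prove related estimates for truncated Taylor
series~\cite{BM1}, and study a different kernel method in~\cite{BM2}.

The only proof of \cite[Theorem~4]{Source} that we know has three layers. The
first is the zeros lemma of Narcowich, Ward and Wendland~\cite{NWW}, which
rests on averaged Taylor polynomials, norming sets, and a covering by
star-shaped subdomains. The second is the eigenfunction estimate
of~\cite{Lee}, quoted as \cite[Theorem~3]{Source}. The third expands and
estimates the error of the quadratic form entry by entry.

This paper replaces all three layers by about a page of argument. We obtain
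the required zeros lemma directly from H\"older continuity, with no polynomial
approximation, norming set or covering. Two matrix identities then carry the
estimate over to $V^*$. No result of \cite{Source}, \cite{Lee} or \cite{NWW} is
used. We keep the regularity and stability hypotheses of~\cite{Source}, and we
make explicit the cone condition and the smallness condition on which its proof
relies.

The printed statement needs two corrections. Its constant $\bar\lambda$ must
be the largest \emph{modulus} of an eigenvalue. More substantially, for
$q<\infty$ the stated rate for $\dot V-\dot V^*$ holds in $L_q$, but in general
not in $L_\infty$. We disprove that case, and show that it becomes true if the
uniform residual estimate quoted in its original proof is added as a
hypothesis. All other cases are proved with the stated rates and the stated
form of the constants.

Several ideas are borrowed. Applying a zeros lemma to the residual of a
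minimal norm solution is the method of \cite{GW,Lee}. Local estimates at the
scale of the fill distance go back to Duchon~\cite{Duchon}; see
also~\cite{Madych}. Our absorption step is the one used to show that dense sets
are norming for polynomials (\cite{JSW}, \cite[Chapter~3]{Wendland}); the
saving comes from applying it to the Sobolev function itself. For sums of
squares, the algebraic splitting that we use appears in
\cite[Section~IV]{BM1}.

Section~\ref{sec:background} fixes the dynamical setting.
Section~\ref{sec:kernels} describes the collocation method and proves the zeros
lemma, and Section~\ref{sec:main} proves the error bounds. The examples of
Section~\ref{sec:examples} explain the form of the statement and are not needed
for its proof. Section~\ref{sec:conclusion} summarizes what remains open.

\section{Background on Lyapunov functions and Koopman eigenfunctions}
\label{sec:background}

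Let $\dot x=f(x)$, where $f\in C^1(\R^d,\R^d)$ and $f(0)=0$. Suppose that
$E\coloneqq Df(0)$ has real negative eigenvalues $\lambda_1,\dots,\lambda_d$
with left eigenvectors $w_1,\dots,w_d$. We write $G(x)\coloneqq f(x)-Ex$ and
\[
\dot u\coloneqq\nabla u\cdot f,\qquad
D_iu\coloneqq\dot u-\lambda_iu,\qquad
\Lambda\coloneqq\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad
\bar\lambda\coloneqq\max_i|\lambda_i|.
\]
Let $\Omega$ be a bounded open neighborhood of the origin. The principal
Koopman eigenfunctions solve $D_i\varphi_i=0$ on $\Omega$. As in~\cite{Deka},
they are written as $\varphi_i(x)=w_i^\top x+h_i(x)$, where
\begin{equation}\label{eq:pde}
D_ih_i=-w_i^\top G,\qquad h_i(0)=0,\qquad\nabla h_i(0)=0.
\end{equation}
Their existence is part of assumption (A2) below. Given a symmetric positive
definite matrix $P$ with $\Lambda P+P\Lambda<0$, the function to be
approximated is
\[
V\coloneqq\Phi^\top P\Phi,\qquad
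\Phi\coloneqq(\varphi_1,\dots,\varphi_d)^\top.
\]

\section{Kernel collocation and functions with scattered zeros}
\label{sec:kernels}

\subsection{Approximation of the eigenfunctions}

Let $\cH_k$ be a reproducing kernel Hilbert space (RKHS) on $\Omega$, and let
$Z\subset\Omega$ be a finite set with fill distance
$\rho\coloneqq\sup_{x\in\Omega}\min_{z\in Z}\|x-z\|_2$. Symmetric collocation
defines
\begin{equation}\label{eq:colloc}
h_i^*\coloneqq\operatorname*{arg\,min}_{u\in\cH_k}
\bigl\{\|u\|_{\cH_k}:\ u(0)=0,\ \nabla u(0)=0,\
D_iu=-w_i^\top G\text{ on }Z\bigr\}.
\end{equation}
With $\varphi_i^*(x)\coloneqq w_i^\top x+h_i^*(x)$ and
$\Phi^*\coloneqq(\varphi_1^*,\dots,\varphi_d^*)^\top$, the computed function is
$V^*\coloneqq(\Phi^*)^\top P\Phi^*$. The error vector $S=\Phi^*-\Phi$ and the
residual vector $R$ have components
\[
S_i\coloneqq h_i^*-h_i,\qquad R_i\coloneqq D_iS_i.
\]

Fix an integer $m>d/2$ and an exponent $q\in[1,\infty]$. We assume the
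following.
\begin{itemize}
\item[(A1)] \emph{Cone condition.} There are $t_0>0$ and a set $K$, the
intersection of the open unit ball with an open convex circular cone with
vertex $0$, such that for each $x\in\Omega$ some orthogonal matrix $Q_x$
satisfies $x+t_0Q_xK\subset\Omega$.
\item[(A2)] \emph{Regularity.} We have $f\in W_2^m(\Omega,\R^d)$, the embedding
$\cH_k\hookrightarrow W_2^{m+1}(\Omega)$ holds with norm $C_e$, and
$h_1,\dots,h_d\in\cH_k$ solve~\eqref{eq:pde}.
\item[(A3)] \emph{Stability.}
$\|S_i\|_{L_\infty(\Omega)}\le C_D\|D_iS_i\|_{L_q(\Omega)}$ for $1\le i\le d$.
\end{itemize}
Assumptions (A2) and (A3) are those that \cite[Theorem~4]{Source} inherits from
\cite[Theorem~3]{Source} with $p=\infty$. We ask for stability only on the
functions $S_i$ to which it is applied in~\cite{Lee}; its boundary terms vanish
for these functions. Assumption (A1) enters the original proof
through~\cite{NWW}.

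\subsection{A direct proof of the zeros lemma}

Put $\gamma_u\coloneqq\sum_{j_1,\dots,j_m=1}^d
(\partial_{j_1}\cdots\partial_{j_m}u)^2$ and
$|u|_{m,U}^2\coloneqq\int_U\gamma_u$. This form of the Sobolev seminorm is
invariant under orthogonal changes of variables. We use two standard facts,
valid for $m>d/2$ under (A1); see \cite[Theorems~4.12, 4.39 and~5.2]{AF}.
First, $W_2^m(\Omega)$ embeds in the bounded continuous functions, and
\begin{equation}\label{eq:product}
\|uv\|_{W_2^m(\Omega)}\le c_1\|u\|_{W_2^m(\Omega)}\|v\|_{W_2^m(\Omega)}.
\end{equation}
In particular the constraints in~\eqref{eq:colloc} are continuous. Since $h_i$
satisfies them, $h_i^*$ is well defined. Second, $\|v\|_{L_2(K)}+|v|_{m,K}$ is
an equivalent norm on $W_2^m(K)$, and this space embeds in
$C^{0,1/2}(\overline K)$. Thus
\begin{equation}\label{eq:holder}
|v(y)-v(z)|\le c_2\|y-z\|_2^{1/2}\bigl(\|v\|_{L_\infty(K)}+|v|_{m,K}\bigr),
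\qquad y,z\in K.
\end{equation}
For $1\le s\le\infty$ we abbreviate
$\theta_s\coloneqq m-d\left(\frac12-\frac1s\right)_+$, where
$a_+\coloneqq\max(a,0)$.

\begin{lemma}[Scattered zeros]\label{lem:zeros}
Under {\rm(A1)} there are $\rho_0\in(0,1]$ and $c_3>0$, depending only on $d$,
$m$ and $\Omega$, such that if $\rho<\rho_0$ and $u\in W_2^m(\Omega)$ vanishes
on $Z$, then
\[
\|u\|_{L_s(\Omega)}\le c_3\,\rho^{\theta_s}|u|_{m,\Omega},
\qquad1\le s\le\infty.
\]
\end{lemma}

\begin{proof}
Fix a closed ball $B\subset K$, of radius $b>0$, and $\eta\in(0,1)$ with
$c_2(2\eta)^{1/2}\le\frac12$. Set $\rho_0\coloneqq\min(1,\eta bt_0)$ and
$t\coloneqq\rho/(\eta b)<t_0$. Given $x\in\Omega$, define
$v(y)\coloneqq u(x+tQ_xy)$ on $K$.

For $y\in K$, the ball $(1-\eta)y+\eta B$ lies in $K$ by convexity, and its
points are within $2\eta$ of $y$. Its image in $\Omega$ is a closed ball of
radius $t\eta b=\rho$, which meets $Z$. So $v$ has a zero within $2\eta$ of
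$y$, and \eqref{eq:holder} gives
\[
|v(y)|\le\tfrac12\|v\|_{L_\infty(K)}+\tfrac12|v|_{m,K}.
\]
Taking the supremum over $y$ yields $\|v\|_{L_\infty(K)}\le|v|_{m,K}$. We let
$y\to0$ and change variables to get
\[
u(x)^2\le t^{2m-d}\int_{\Omega\cap B(x,t)}\gamma_u
=t^{2m-d}\bigl(\mathbf 1_{B(0,t)}*(\mathbf 1_\Omega\gamma_u)\bigr)(x).
\]
For $s\ge2$, Young's inequality in $L_{s/2}$ gives
$\|u\|_{L_s(\Omega)}^2\le t^{2m-d}\operatorname{vol}(B(0,t))^{2/s}
|u|_{m,\Omega}^2$. This is the claim, because $t$ is a fixed multiple of
$\rho$. The case $s<2$ follows from $s=2$, since $\Omega$ is bounded.
\end{proof}

\section{Error bounds for the approximate Lyapunov function}\label{sec:main}

We set
\[
M\coloneqq\max_i\|\varphi_i\|_{L_\infty(\Omega)},\qquad
H\coloneqq\max_i\|h_i\|_{\cH_k},\qquad
\varepsilon_s\coloneqq
\bigl(\|f\|_{W_2^m(\Omega,\R^d)}+\bar\lambda\bigr)H\rho^{\theta_s}.
\]

\begin{theorem}[Approximation error]\label{th:main}
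Assume {\rm(A1)--(A3)}. There is $C>0$, depending only on
$d,m,\Omega,C_e,C_D$, such that whenever $\rho<\rho_0$ and
$C\varepsilon_q\le M$,
\begin{align}
\|V-V^*\|_{L_\infty(\Omega)}&\le C_\lambda C_\varphi\,\rho^{\theta_q},
\label{eq:V}\\
\|\dot V-\dot V^*\|_{L_s(\Omega)}
&\le C_\lambda(2\bar\lambda+1)C_\varphi\,\rho^{\theta_s},
\qquad q\le s\le\infty,\label{eq:Vdot}
\end{align}
where
\[
C_\lambda\coloneqq4dC\|P\|_F\bigl(\|f\|_{W_2^m(\Omega,\R^d)}+\bar\lambda\bigr),
\qquad C_\varphi\coloneqq MH.
\]
If in addition $\|R_i\|_{L_\infty(\Omega)}\le C\varepsilon_q$ for all $i$, then
\eqref{eq:Vdot} holds for $s=\infty$ with $\theta_q$ in place of
$\theta_\infty$.
\end{theorem}

\begin{proof}
We measure vectors by $|a|\coloneqq\max_i|a_i|$, so that
$|a^\top Pa'|\le\kappa|a||a'|$ with $\kappa\coloneqq d\|P\|_F$.

Since $h_i$ is admissible in~\eqref{eq:colloc}, the residual $R_i$ vanishes on
$Z$ and $\|S_i\|_{\cH_k}\le2H$. By \eqref{eq:product} and (A2), with
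$c=c(d,m,\Omega)$,
\[
\|R_i\|_{W_2^m}=\|\nabla S_i\cdot f-\lambda_iS_i\|_{W_2^m}
\le cC_e\bigl(\|f\|_{W_2^m}+\bar\lambda\bigr)H.
\]
We apply Lemma~\ref{lem:zeros} to $R_i$, and then use (A3) and the boundedness
of $\Omega$. This gives a constant $C$ of the stated kind with
\begin{equation}\label{eq:RS}
\|R\|_{L_s(\Omega)}\le C\varepsilon_s,\qquad
\|S\|_{L_s(\Omega)}\le C\varepsilon_q,\qquad1\le s\le\infty.
\end{equation}
In particular $|\Phi^*|\le M+C\varepsilon_q\le2M$.

As $P$ is symmetric, $\dot\Phi=\Lambda\Phi$ and $\dot S=\Lambda S+R$, we have
\begin{equation}\label{eq:identities}
V^*-V=S^\top P(\Phi+\Phi^*),\qquad
\dot V^*-\dot V=2S^\top P\Lambda\Phi+2(\Phi^*)^\top P(\Lambda S+R).
\end{equation}
Hence, at every point of $\Omega$,
\[
|V^*-V|\le3\kappa M|S|,\qquad
|\dot V^*-\dot V|\le\kappa M\bigl(6\bar\lambda|S|+4|R|\bigr).
\]
Now take norms and insert~\eqref{eq:RS}. Since
$4\kappa MC\varepsilon_s=C_\lambda C_\varphi\rho^{\theta_s}$, and
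$\varepsilon_q\le\varepsilon_s$ for $s\ge q$, we obtain \eqref{eq:V}
and~\eqref{eq:Vdot}. Inserting $|R|\le C\varepsilon_q$ instead gives the last
assertion.
\end{proof}

\begin{remark}[The constants]
The definition $\bar\lambda=\max_i\lambda_i$ in~\cite{Source} has to be read
with absolute values. Otherwise the two stated upper bounds have opposite signs
when $\max_i\lambda_i<-\frac12$. The condition $C\varepsilon_q\le M$ quantifies
the smallness of $\varepsilon$ assumed in the proof there. It can be dropped if
$M$ is replaced throughout by $\max(M,C\varepsilon_q)$.
\end{remark}

\begin{remark}[The exponent $q$]
For $q=\infty$, inequalities \eqref{eq:V} and \eqref{eq:Vdot} are the two
bounds of \cite[Theorem~4]{Source}. For finite $q$, the proof there takes the
estimate $\|R_i\|_{L_\infty}\le C\varepsilon_q$ from
\cite[equation~(26)]{Lee}, which bounds only the $L_q$ norm. If that estimate
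is granted, the last assertion of Theorem~\ref{th:main} is the printed bound.
The estimate does hold for small $\rho$ if (A2) is also satisfied with an
integer $m'>m+d/2$, since Lemma~\ref{lem:zeros} with $m'$ then gives
$\|R\|_{L_\infty}=O(\rho^{m'-d/2})=o(\rho^{\theta_q})$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Example 1: the uniform derivative bound fails for finite $q$}

Fix $q<\infty$. We construct one system and one kernel for which (A1) and (A2)
hold, the stability bound holds on all of $\cH_k$, and yet
$\rho^{-\theta_q}\|\dot V-\dot V^*\|_{L_\infty(\Omega)}\to\infty$ along uniform
grids. Take $d=m=1$, $\Omega=(-2,2)$, $P=1$ and
\[
f(x)=e^{-x}-1,\qquad\lambda=-1,\qquad\varphi(x)=e^x-1,\qquad h(x)=e^x-1-x.
\]
Here $Du=fu'+u$ and $Dh=-G$, where $G(x)=e^{-x}-1+x>0$ for $x\ne0$.

Let $X$ be the space of $r\in W_2^1(\Omega)$ that vanish on $(-2,1]$. For
$r\in X$ put $Jr\coloneqq0$ on $(-2,1]$ and
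\[
Jr(x)\coloneqq\varphi(x)\int_1^x\frac{r(y)}{f(y)\varphi(y)}\,dy,\qquad x>1.
\]
The function $f\varphi$ is smooth and has no zero on $[1,2]$. Therefore
$DJr=r$, $\|Jr\|_{W_2^2}\le c\|r'\|_{L_2}$ and
$\|Jr\|_{L_\infty}\le c\|r\|_{L_1}$, with generic constants $c$. Since
$\frac12<\theta_q\le1$, we may choose $\beta\in(\frac12,\theta_q)$. Then
$g(x)\coloneqq(x-1)_+^\beta$ belongs to $X$. Define
\[
\cH_k\coloneqq\{ah+Jr:\ a\in\R,\ r\in X\},\qquad
\|ah+Jr\|_{\cH_k}^2\coloneqq a^2+\|r'+ag'\|_{L_2}^2.
\]
The pair $(a,r)$ is determined by the function, and the norm is equivalent to
$|a|+\|r'\|_{L_2}$. So $\cH_k$ is a Hilbert space that contains $h$ and embeds
in $W_2^2(\Omega)$; in particular it is an RKHS.

For $u=ah+Jr$ we have $Du=-aG+r$. Restriction to $(-2,1)$ gives
$|a|\le c\|Du\|_{L_1}$, and then $\|r\|_{L_1}\le c\|Du\|_{L_1}$. Thus
$\|u\|_{L_\infty}\le c\|Du\|_{L_1}$ on $\cH_k$. Consequently (A3) holds
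uniformly in $Z$ with exponent $1$, and hence also with exponent $q$.

Let $Z=\Omega\cap\frac1n\mathbb Z$ with $n\ge2$, so that $\rho=1/n$, and write
$h^*=ah+Jr$. The constraint at $-1$ forces $a=1$, and the remaining constraints
say that $r=0$ on $Z$. Thus $S=Jr$ and $R=r$. Since $r$ minimizes
$\|(r+g)'\|_{L_2}$, the function $r+g$ is affine on $[1,1+\rho]$, with end
values $0$ and $\rho^\beta$. At the midpoint $\xi=1+\rho/2$ this gives
$R(\xi)=(2^{-1}-2^{-\beta})\rho^\beta$. On the other hand, \eqref{eq:RS} with
stability exponent $1$ gives $\|S\|_{L_\infty}=O(\rho)$, so the conclusion of
\cite[Theorem~3]{Source} holds as well. By~\eqref{eq:identities},
\[
(\dot V^*-\dot V)(\xi)=2(e-1)\bigl(2^{-1}-2^{-\beta}\bigr)\rho^\beta+O(\rho).
\]
As $\beta<\theta_q\le1$, the claim follows.

\subsection{Example 2: stability fails on the whole Sobolev space}

One might try to exclude Example~1 by reading the stability bound of
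\cite[Theorem~2]{Source} as $\|u\|_{L_\infty}\le C_D\|D_iu\|_{L_q}$ for
\emph{all} $u\in W_2^{m+1}(\Omega)$ with $u(0)=0$ and $\nabla u(0)=0$. Under
(A2) this is never true, so that reading would make \cite[Theorem~4]{Source}
vacuous.

Indeed, let $\chi\in C_c^\infty(\R^d)$ equal $1$ near $0$, and put
$u_\delta(x)\coloneqq\varphi_i(x)(1-\chi(x/\delta))$. This function lies in
$W_2^{m+1}(\Omega)$ and vanishes near $0$. Both $\varphi_i$ and $f$ are
$O(\|x\|_2)$ at the origin, so as $\delta\to0$,
\[
D_iu_\delta(x)=-\delta^{-1}\varphi_i(x)\,\nabla\chi(x/\delta)\cdot f(x)
=O(\delta)
\]
uniformly on $\Omega$. However,
$\|u_\delta\|_{L_\infty}\to\|\varphi_i\|_{L_\infty}>0$.

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A3) and for small fill distance, the error bounds for $V^*$ follow
from one absorption argument on a cone and the
identities~\eqref{eq:identities}. The second identity also explains the
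correction for finite $q$: the error in the orbital derivative contains the
residual itself, whose uniform norm need not decay as fast as its $L_q$ norm.

Like the original theorem, our result is conditional on stability. We have not
shown that (A3) holds uniformly in $Z$ for Gaussian or Wendland kernels. By
Example~2, it cannot be deduced from an inequality valid on the whole Sobolev
space.

\end{document}
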